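# Cycles of the Primal-Dual Active Set Method Can Contain a Constant Fraction of All Active Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We study the undamped primal-dual active set algorithm (PDASA), in exact arithmetic, for quadratic programs with a symmetric positive definite matrix and $n$ finite upper bounds. The algorithm defines a directed graph on the $2^n$ active sets. We ask how much of this graph one trajectory can occupy, and how little of it can lead to the solution. We prove that there is an absolute, though very small, constant $\gamma>0$ with the following property. In every dimension $n\ge3$, some problem has a cycle of length at least $\gamma2^n$, and some problem has a convergent run of at least $\gamma2^n$ steps. This order is optimal, and it is attained with uniformly bounded condition numbers. We also construct, for every $n\ge3$, a problem for which exactly two initial active sets lead to convergence, which is the smallest possible number.*

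**Keywords:** primal-dual active set method, semismooth Newton method, cycle length, worst-case complexity, shift registers

## 1 Introduction

Quadratic programs with simple bounds appear as discretized obstacle and control problems and as subproblems of nonlinear solvers. We consider

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad \tfrac12(x,Ax)-(b,x)\qquad\text{subject to}\quad x\le u, \tag{QP}$$

where $b,u\in\mathbb R^n$ and $A$ is symmetric and positive definite. The solution and its multiplier are characterized by

$$Ax+\mu=b,\qquad \mu=\max(0,\mu+c\,(x-u)),$$

with any $c>0$. The semismooth Newton method for this system is the primal-dual active set algorithm (PDASA) [10].

Each active set determines its successor. Rickmann, Herberg and Herzog [13] draw the resulting graphs on all $2^n$ active sets for examples with $n=2$ and $n=3$. They report that cycle lengths $m$ typically satisfy $m\le n$, and they leave open whether longer cycles are possible. Their figures suggest a question about the graph as a whole. *What fraction of the active sets can lie on one trajectory, and how few of them can lead to the solution?*

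Cycles of length three for positive definite matrices appear in [4, 13]. Cycles of length $n$ for nonsymmetric problems appear in [2, 9]. Exponential running times are known for pivoting rules that change one index at a time [3, 5], and for policy iteration on Markov decision problems [6].

The PDASA is also an instance of an algorithm on unique sink orientations of the cube [15, 16]. In that abstract setting, Schurr and Szabó [14] gave an exponential lower bound, and [11] obtains the order $1.4269^n$ for a combinatorial relaxation. Such bounds do not transfer to (QP). There are doubly exponentially many unique sink orientations, and only $2^{O(n^3)}$ of them arise from complementarity problems with P-matrices [8].

Our main result, Theorem 4.1, shows that the longest cycle and the longest convergent run of the PDASA for (QP) both have length $\Theta(2^n)$. A counter that uses several variables per bit gives only a smaller exponential base. To reach the order $2^n$, essentially all variables must store a bit each, and the control logic must fit into a bounded number of further variables.

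In Section 2 we derive upper bounds from known combinatorial facts and describe how to couple two problems. In Section 3 we determine the smallest possible number of convergent initial sets. Section 4 contains the main construction.

## 2 Active Set Transitions

### 2.1 The Transition Map

After a translation we may assume $u=0$. For an active set $\mathscr A$ with complement $\mathscr I$, one step of the PDASA solves

$$Ax+\mu=b,\qquad x_{\mathscr A}=0,\qquad \mu_{\mathscr I}=0.$$

With $z=x+\mu$, the next active set is

$$T(\mathscr A)=\{i\mid z_i>0\},$$

independently of $c$. Every subset of $\{1,\dots,n\}$ can occur as the initial set.

The algorithm converges if and only if it reaches a fixed point of $T$. The *length* of a convergent run is the number of steps needed to reach it. A *cycle* is a periodic orbit other than a fixed point. We call a problem *nondegenerate* if $z$ has no zero entry for any active set.

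We identify $\mathscr A$ with the vector $s\in\{\pm1\}^n$ that equals $+1$ exactly on $\mathscr A$.

The following proposition combines the unique sink property [15, 16] with a parity lemma for subcube partitions due to Kisielewicz [7, Lemma 2.12]. We include the short proof.

**Proposition 2.1.** *The map $T$ has exactly one fixed point, and every active set has an even number of preimages. Consequently, cycles have length at most $2^{n-1}-1$, convergent runs have length at most $2^{n-1}$, and at least two initial sets lead to convergence.*

*Proof.* Let $s\ne s'$ have the iterates $(x,\mu)$ and $(x',\mu')$. We claim that $s_i\ne s_i'$ and $T(s)_i=T(s')_i$ for some $i$. This is clear if $x=x'$, since then $z=z'$. Otherwise,

$$(x-x',\mu-\mu')=-(x-x',A(x-x'))<0,$$

so $(x_i-x_i')(\mu_i-\mu_i')<0$ for some $i$. This forces $s_i\neq s_i'$, say $x_i=\mu_i'=0$. Then $z_iz_i'=\mu_ix_i'>0$, which proves the claim.

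Consider the cube with the $2n$ coordinates $\omega_{i,+},\omega_{i,-}\in\{\pm1\}$. To each $s$ assign the subcube given by $\omega_{i,T(s)_i}=s_i$ for all $i$. These $2^n$ subcubes are disjoint by the claim and have codimension $n$, so they partition the cube. Hence

$$\sum_s\prod_{i=1}^n\bigl(1+s_i\,\omega_{i,T(s)_i}\bigr)=2^n\qquad\text{for all }\omega.$$

Setting $\omega_{i,\pm}=\pm1$ shows that there is exactly one fixed point. Comparing the coefficients of $\prod_i\omega_{i,t_i}$ gives $\sum_{T(s)=t}\prod_is_i=0$. Thus every $t$ has an even number of preimages, and the range of $T$ has at most $2^{n-1}$ elements. The remaining statements follow. □

In particular, the bound $m\le n$ does hold for $n=3$.

### 2.2 Signed Form and Coupling

We use the standard passage to an absolute value equation, see [9]. Let $S=\operatorname{diag}(s)$, so that $Sz=\mu-x=b-(A+I)x$. The linear system of one step is equivalent to

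$$z=r+CSz,\qquad C=(A+I)^{-1}(A-I),\quad r=2(A+I)^{-1}b. \tag{2.1}$$

Conversely, every $r$ and every symmetric $C$ with spectral norm $\|C\|<1$ arise from a problem (QP), with $A=(I+C)(I-C)^{-1}$. We therefore also call such a pair $(C,r)$ a problem.

The next lemma lets the active set of one problem select the right-hand side of another. It is a matrix counterpart of the product construction for unique sink orientations used in [14].

**Lemma 2.2.** *Let $(C_0,r_0)$ and $(C_1,r_1)$ be problems, and let $E$ be a matrix of matching size. For small $\eta>0$,*

$$C=\begin{pmatrix}C_0&\eta E^{\mathrm T}\\ \eta E&C_1\end{pmatrix},\qquad r=\begin{pmatrix}r_0\\ \eta r_1\end{pmatrix}$$

*is a problem. For a sign vector $(s_0,s_1)$, define*

$$\bar z_0=(I-C_0S_0)^{-1}r_0,\qquad \bar z_1=(I-C_1S_1)^{-1}(r_1+ES_0\bar z_0).$$

*Then the solution of (2.1) satisfies*

$$z_0=\bar z_0+\eta^2(I-C_0S_0)^{-1}E^{\mathrm T}S_1\bar z_1+O(\eta^4),\qquad z_1=\eta\bar z_1+O(\eta^3).$$

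*Proof.* Write $z_1=\eta\hat z_1$. Then (2.1) becomes

$$(I-C_0S_0)z_0=r_0+\eta^2E^{\mathrm T}S_1\hat z_1,\qquad (I-C_1S_1)\hat z_1=r_1+ES_0z_0.$$

This system is nonsingular at $\eta=0$, so $\hat z_1=\bar z_1+O(\eta^2)$. Inserting this into the first equation gives the result. □

## 3 Convergent Initial Sets

**Example 3.1.** After translation, the data of [13, Example 4.8] are

$$A_0=\begin{pmatrix}11&-4&9\\-4&10&-7\\9&-7&9\end{pmatrix},\qquad b=\begin{pmatrix}7\\-38\\26\end{pmatrix}.$$

The table lists $\det\bigl((A_0)_{\mathscr I\mathscr I}\bigr)\,z$ for this $b$ and for $\tilde b=(0,1,1)^{\mathrm T}$.

| $\mathscr A$ | scaled $z$ for $b$ | $T(\mathscr A)$ for $b$ | scaled $z$ for $\tilde b$ |
|---|---|---|---|
| $\emptyset$ | $(-299,193,452)$ | $\{2,3\}$ | $(-89,59,135)$ |
| $\{1\}$ | $(-299,-160,-6)$ | $\emptyset$ | $(-89,16,17)$ |
| $\{2\}$ | $(-171,193,223)$ | $\{2,3\}$ | $(-9,59,11)$ |
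| $\{3\}$ | $(-82,-390,452)$ | $\{3\}$ | $(4,11,135)$ |
| $\{1,2\}$ | $(-171,-160,26)$ | $\{3\}$ | $(-9,16,1)$ |
| $\{1,3\}$ | $(-82,-38,-6)$ | $\emptyset$ | $(4,1,17)$ |
| $\{2,3\}$ | $(7,-390,223)$ | $\{1,3\}$ | $(0,11,11)$ |
| $\{1,2,3\}$ | $(7,-38,26)$ | $\{1,3\}$ | $(0,1,1)$ |

For $b$, only $\{3\}$ and $\{1,2\}$ lead to convergence.

A direct sum of copies of this example still has $2^{n/3}$ convergent initial sets. The number need not grow at all.

**Theorem 3.2.** *For every $n\ge3$ there is a nondegenerate problem (QP) for which exactly two initial active sets lead to convergence. These two sets differ in three indices. In particular, every initial set that differs from the optimal one in exactly one or two indices leads to a cycle.*

*Proof.* Let $\mathcal B$ denote the set of convergent initial sets of a problem $(C,r)$. We prove the theorem by induction, together with the following property: there is $\tilde r$ such that $(C,\tilde r)$ is nondegenerate and the range of its transition map $\tilde T$ avoids $\mathcal B$. Note that nondegenerate right-hand sides are dense, since each entry of $z$ is a nonzero linear function of the right-hand side.

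For $n=3$, take Example 3.1 and a small nondegenerate perturbation of $\tilde b$. Every value of $\tilde T$ contains $\{2,3\}$ and so lies outside $\mathcal B$.

For the induction step, apply Lemma 2.2 with the scalar problem $C_0=0$, $r_0=1$ and with

$$C_1=C,\qquad r_1=\tfrac12(r+\tilde r),\qquad E=\tfrac12(r-\tilde r).$$

For small $\eta$, the new problem $(C',r')$ is nondegenerate, and its transition map is

$$(+1,s)\mapsto(+1,T(s)),\qquad(-1,s)\mapsto(+1,\tilde T(s)).$$

Its convergent initial sets are therefore $\{+1\}\times\mathcal B$.

For any sign matrix $S$, the vector $w=(I-C'S)^{-1}e_1$ satisfies $w_1=(w,(I-C'S)w)>0$. Hence a nondegenerate right-hand side close to $-e_1$ produces only successors with first sign $-1$. These avoid $\{+1\}\times\mathcal B$. □

## 4 Cycle Analysis

We now show that the upper bounds of Proposition 2.1 have the correct order.

**Theorem 4.1.** *There is an absolute constant $\gamma>0$ such that the following holds for every $n\ge3$.*

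(*i*) *There is a problem (QP) of dimension $n$ for which the PDASA has a cycle of length at least $\gamma2^n$.*

(*ii*) *There is a problem (QP) of dimension $n$ for which the PDASA has a convergent run of length at least $\gamma2^n$.*

*In both cases, $A$ can be chosen arbitrarily close to $\operatorname{diag}(A_0,I_{n-3})$. In particular, its condition number can be bounded independently of $n$.*

The proof passes through a finite controller that writes two streams of bits and can inspect their recent past in a restricted way. Bits are elements of $\mathbb F_2$, and $D$ denotes the delay operator, $(Da)_k=a_{k-1}$.

**Definition 4.2.** A *machine* of width $N$ with $K$ sensors has a finite set $Q$ of control states, a transition function $F\colon Q\times\{\pm1\}^K\to Q$, and two output functions $a^1,a^2\colon Q\to\mathbb F_2$. One absorbing state is called *stop*.

At time $k\ge0$ the machine is in a state $q_k$ and appends $a_k^\nu=a^\nu(q_k)$ to stream $\nu\in\{1,2\}$. The state $q_0$ and the bits with $k<0$ are prescribed. We require $q_0$ to lie in the range of $F$, which costs at most one extra state. Put

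$$y^\nu_{j,k}=\bigl((1+D)^ja^\nu\bigr)_k,\qquad\text{so that}\qquad y^\nu_{j+1,k}=y^\nu_{j,k}+y^\nu_{j,k-1}. \tag{4.1}$$

A *sensor* consists of a stream $\nu$, a set $H\subseteq\{1,\dots,N\}$ and bits $\beta_j$, $j\in H$. Its value at time $k$ is $+1$ if $y^\nu_{j,k-1}=\beta_j$ for all $j\in H$, and $-1$ otherwise. With $\sigma_k$ denoting the vector of sensor values, the next state is $q_{k+1}=F(q_k,\sigma_k)$.

Theorem 4.1 rests on two propositions.

**Proposition 4.3.** *For every $N\ge4$ there are two machines of width $N$, with ten sensors and a number of control states independent of $N$, with the following properties. The first never stops, and every eventual period of its state sequence is at least $2^{2N-7}$. The second stops, but not before time $2^{2N-7}$.*

**Proposition 4.4.** *For every machine there are a problem (QP) of dimension*

$$n=2N+3\,(|Q|\,2^K+K+2)$$

*and an initial active set with the following properties. If the machine never stops, the PDASA enters a cycle whose length is an eventual period of $(q_k)$. If the machine first reaches stop at time $k^*$, the PDASA converges, and the run has length at least $k^*$. The matrix $A$ can be chosen arbitrarily close to $\operatorname{diag}(A_0,I_{n-3})$.*

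### 4.1 Shift Registers

Let $N\ge4$ and $L=N+2$. We regard each stream as a register whose *content* at time $k$ is

$$(a_k,a_{k-1},\dots,a_{k-L+1})\in V:=\mathbb F_2^L.$$

For a parameter $J\in\{1,\dots,N-1\}$, we call $y_{J,k-1}+y_{N,k-1}$ the *free bit*. The register *runs freely* if this bit is written as $a_{k+1}$. This is the recurrence $p(D)a=0$ with

$$p=1+D^2\bigl((1+D)^J+(1+D)^N\bigr).$$

Since $\deg p=L$ and $p(0)=1$, a free step is an invertible linear map $M$ on $V$. Let $P$ be its order. Then $p$ divides $1+D^P$, so $P\ge L$.

We recall some standard facts on linear recurrences [12, Chapter 8]. The space $V$ can be identified with the space of two-sided sequences annihilated by $p(D)$, on which $D$ acts as $M^{-1}$. As an $\mathbb F_2[D]$-module, it is isomorphic to $R=\mathbb F_2[D]/(p)$. A submodule of dimension $d$ consists of the sequences annihilated by a divisor of $p$ of degree $d$. In such a submodule, any $d$ consecutive terms can be prescribed freely and determine the sequence.

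We do not need to know the size of $P$. The next lemma shows that a constant fraction of all contents lie on orbits that can be used to measure $P$.

**Lemma 4.5.** *There are $J$, a length $l\le L$ and a word $W\in\mathbb F_2^l$ with the following property. If $\pi$ denotes the projection of $V$ onto its first $l$ entries, then the set*

$$G=\{v\in V\mid \pi(v)=W,\ \ \pi(M^jv)\ne W\text{ for }0<j<P\}$$

*satisfies $|G|\ge2^{L-11}/P$.*

*Proof.* We first choose $J$ so that $R$ has many units. Since $p(0)=p(1)=1$, the polynomial $p$ has no linear factor. Let $g$ be irreducible of degree $d$ with $2\le d\le L$, and let $\alpha$ be a root of $g$. Then $g$ divides $p$ if and only if

$$(1+\alpha)^J=\alpha^{-2}+(1+\alpha)^N.$$

The $d$ conjugates of $1+\alpha$ are distinct powers of it, so its multiplicative order is at least $d$. The fraction of parameters $J$ that satisfy this equation is therefore at most $1/d+1/(N-1)$. This is at most $3/d$, because $d\le N+2\le2(N-1)$.

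There are at most $2^d/d$ irreducible polynomials of degree $d$. Averaging over $J$, we find a parameter for which

$$\sum_{g\mid p}2^{-\deg g}\le\sum_{d\ge2}\frac3{d^2}<2,$$

where $g$ runs through the distinct irreducible factors of $p$. Since $1-t\ge4^{-t}$ on $[0,\frac12]$, the proportion of units in $R$ is

$$\prod_{g\mid p}\bigl(1-2^{-\deg g}\bigr)\ge\tfrac1{16}.$$

Now identify $V$ with $R$ and set $l=\min\{L,\lceil\log_2(32P)\rceil\}$, so that $2^l<64P$. Call a unit $v$ *bad* if $\pi(M^jv)=\pi(v)$ for some $0<j<P$.

Fix $j$ in this range and consider the submodule $U=(M^j-I)V$. The map $M^j-I$ is multiplication by a nonzero element of $R$, so it annihilates no unit. If $\dim U\le l$, then $\pi$ is injective on $U$, and this $j$ makes no unit bad. If $\dim U>l$, then $\pi$ is surjective on $U$, and this $j$ makes at most $2^{L-l}$ units bad.

The second case requires $l<L$ and hence $2^l\ge32P$. In total, at most $2^L/32$ units are bad, so at least $2^L/32$ units are not. At least $2^{L-5-l}\ge2^{L-11}/P$ of the latter share a common value $W$ of $\pi$, and these belong to $G$. □

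A *revolution* consists of $P$ consecutive steps. A free revolution restores the content. In a *counting revolution*, the register writes the complement of the free bit as long as fewer than $L$ bits have been written in this revolution and all of them are zero. Otherwise it writes the free bit.

**Lemma 4.6.** *The map from the content before a counting revolution to the content after it is a permutation of $V$ with a single cycle.*

*Proof.* Let $v$ be the initial content. Let $w_0,\dots,w_{L-1}$ be the first $L$ bits of a free run from $v$, which are the entries of $M^Lv$. Let $w_0',\dots,w_{L-1}'$ be the bits actually written. Expand $1/p=\sum_ih_iD^i$, where $h_0=1$. By linearity,

$$w_j'=w_j+g_j,\qquad g_j=\sum_{i=0}^jh_{j-i}\,\theta_i,\qquad\theta_i=\prod_{t<i}(1+w_t').$$

By induction, $g_j$ depends only on $w_0,\dots,w_{j-1}$. Thus the map $\Theta\colon w\mapsto w'$ permutes the prefixes of each length.

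It follows that $\theta_i=1$ for exactly one prefix of length $i$, and hence for exactly $2^{j-i}$ prefixes of length $j\ge i$. Therefore $g_j=1$ for an odd number of prefixes of length $j$.

This is the classical criterion for a triangular map to have a single cycle, see [1]. Indeed, if $\Theta$ has a single cycle on prefixes of length $j$, then $\Theta^{2^j}$ fixes these prefixes and flips $w_j$. So $\Theta$ also has a single cycle on prefixes of length $j+1$.

The remaining $P-L$ steps are free. The whole revolution is thus $M^{P-L}\Theta M^L=M^{-L}\Theta M^L$, which is conjugate to $\Theta$. □

### 4.2 Two Registers That Time Each Other

A controller of bounded size cannot count to $P$. We therefore let each register keep time while the other one counts.

*Proof of Proposition 4.3.* The control state stores the last two bits $a_k,a_{k-1}$ of each stream. For $j\le N$, the bits $y_{0,k-1},\dots,y_{j,k-1}$ arise from $a_{k-1},\dots,a_{k-1-j}$ by an invertible triangular map, and $y_{0,k-1}=a_{k-1}$. Hence one sensor, together with the stored bits, decides whether the current content begins with a given word of length at most $L$. Two further sensors provide the free bit.

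Choose $J$, $W$ and $G$ as in Lemma 4.5, and fix $v_*\in G$. A register that starts in $G$ and runs freely shows the prefix $W$ exactly at the multiples of $P$. It therefore signals the end of each revolution.

Given these signals, a counting revolution needs only bounded memory. The restriction to $L$ bits matters only if the first $L$ written bits are all zero. Since $\Theta$ is a permutation, this happens for exactly one initial content $v_\circ$, and then the entire revolution consists of zeros. So the controller tests for $v_\circ$ at the start of the revolution and, in that case, writes zeros throughout. In all other cases it complements the free bit until it has written a one.

Each register needs two sensors for the free bit and one each for $W$, $v_\circ$ and $v_*$. This makes ten sensors. Both registers start with content $v_*$, and the machine alternates between two stages.

(a) Register 1 runs freely and keeps time. Register 2 performs counting revolutions until its content at the end of a revolution is $v_*$.

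(b) Register 2 runs freely and keeps time. Register 1 performs a counting revolution and then a free revolution. The controller checks whether register 1 shows $W$ at the start of the free revolution and at none of the next $P-1$ times. This pair of revolutions is repeated until the check succeeds.

Besides four stream bits, the controller stores only its position in this program, its writing mode and the status of the check. The set $Q$ can thus be chosen independently of $N$.

Suppose that stage (a) begins with contents $(v,v_*)$, where $v\in G$. By Lemma 4.6, it lasts exactly $2^LP$ steps and restores both contents. The check in stage (b) is precisely the test for membership in $G$. So stage (b) ends with contents $(v',v_*)$, where $v'$ is the next element of $G$ on the cycle of Lemma 4.6. The map $v\mapsto v'$ has a single cycle on $G$. Consequently, two starts of stage (a) with the same $v$ are separated by at least

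$$|G|\,2^LP\ \ge\ 2^{2L-11}=2^{2N-7} \tag{4.2}$$

steps.

The first machine runs this program forever. An eventual period $m$ of $(q_k)$ is also an eventual period of the contents and of $(\sigma_k)$. The pair $(q_k,\sigma_k)$ determines whether stage (a) starts at time $k$. A sufficiently late start of stage (a) is therefore repeated $m$ steps later with the same $v$, and (4.2) gives $m\ge2^{2N-7}$.

The second machine stops when stage (b) ends with $v'=v_*$. This happens after $|G|$ passes through both stages, so (4.2) applies again. □

### 4.3 Realization as a Quadratic Problem

We store each stream in a chain of $N$ variables of rapidly decreasing magnitude. Such a chain forms products of consecutive signs. This device is familiar from lower bounds for single-index pivoting, see [3, Theorem 3.1]. Here it evaluates the recurrence (4.1) in every step.

*Proof of Proposition 4.4.* We first construct a symmetric matrix $C_1$ and three right-hand sides $\rho^\varphi$, $\varphi\in\mathbb Z_3$, which simulate the machine when they are used in turn. We then let a three-dimensional problem switch between them.

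*Step 1: Variables.* For each stream $\nu$ there is a *chain* of variables $(\nu,0),\dots,(\nu,N-1)$. In addition there are three *layers*, indexed by $\varphi\in\mathbb Z_3$. Each layer contains one *gate* for every $g\in Q\times\{\pm1\}^K$, one variable for every sensor, and one *stop variable*.

A sign vector *encodes time $k$* if the following conditions hold, where $\varphi=k\bmod3$.

- The chain variable $(\nu,j)$ has the sign $(-1)^{y^\nu_{j,k-1}}$.
- Exactly one gate $g$ in layer $\varphi$ is positive, and $F(g)=q_k$.
- The sensor variables in layer $\varphi$ have the signs $\sigma_k$.
- The stop variable in layer $\varphi$ is positive if and only if $k\ge1$ and $q_{k-1}=\text{stop}$.

The signs in the other two layers are arbitrary.

Write $\chi_g=(1+s_g)/2$ for the gates of a layer and $\sigma$ for its sensor signs. We use the following affine functions of the signs of that layer:

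$$2\sum_{F(g)=q}\chi_g+(\sigma',\sigma)-K-1\qquad\text{for the gate }(q,\sigma'), \tag{4.3a}$$

$$2\sum_{F(g)=\text{stop}}\chi_g-1\qquad\text{for the stop variable}, \tag{4.3b}$$

$$\sum_g(-1)^{a^\nu(F(g))}\chi_g\qquad\text{for stream }\nu. \tag{4.3c}$$

Evaluate them on layer $\varphi$ of an encoding of time $k$. Then (4.3a) equals $1$ for $(q,\sigma')=(q_k,\sigma_k)$ and is at most $-1$ otherwise. The function (4.3b) equals $1$ if $q_k=\text{stop}$ and $-1$ otherwise. The function (4.3c) equals $(-1)^{a^\nu_k}$.

*Step 2: Data.* Let $\delta,\varepsilon>0$. To *wire* an affine function $\theta+\sum_iw_is_i$ of layer $\varphi$ into a variable $t$ with strength $\lambda$ means to set

$$(C_1)_{ti}=(C_1)_{it}=\lambda w_i,\qquad\rho^\varphi_t=\lambda\theta.$$

The entries of $C_1$ between neighbors in a chain are $\delta$. For each $\varphi$ we make the following further assignments.

1. Set $\rho^\varphi=1$ on layer $\varphi$.
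2. Wire the functions (4.3a) and (4.3b) of layer $\varphi$ into the corresponding variables of layer $\varphi+1$, with strength $\varepsilon^3$.
3. Wire the function (4.3c) of layer $\varphi$ into $(\nu,0)$, with strength $\varepsilon^2$.
4. For the variable $t$ of a sensor $(\nu,H,\beta)$ in layer $\varphi+1$, set $\rho^\varphi_t=\varepsilon^5(1-|H|)$. For $j\in H$, set the two entries of $C_1$ between $t$ and $(\nu,j-1)$ to $\varepsilon^3(-1)^{\beta_j}\delta^{1-j}$.

All other entries are zero. No entry is assigned twice, and $C_1$ is symmetric. We choose $\delta$ first and then let $\varepsilon\to0$, so the constants in $O(\cdot)$ may depend on the machine and on $\delta$. Since $\|C_1\|\le2\delta+O(\varepsilon^2)$, we can make $\|C_1\|$ arbitrarily small. We require $\|C_1\|<1/4$.

*Step 3: One step of the simulation.* Let $s$ encode time $k$, let $\varphi=k\bmod 3$, and let $z=\rho^\varphi+C_1Sz$. We show that the signs of $z$ encode time $k+1$, and that all entries of $z$ relevant to this encoding are nonzero.

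The vector $z$ is bounded, and the rows of $C_1$ in layer $\varphi$ are $O(\varepsilon^2)$. Hence

$$z=1+O(\varepsilon^2)\quad\text{on layer }\varphi. \tag{4.4}$$

The remaining variables solve a subsystem with right-hand side $O(\varepsilon^2)$, so they are $O(\varepsilon^2)$. Inserting this into the rows of the other two layers shows that $z=O(\varepsilon^3)$ there.

For the gates and the stop variable in layer $\varphi+1$, the entry of $z$ is now $\varepsilon^3$ times the value of (4.3a) or (4.3b), up to $O(\varepsilon^4)$. These entries have the required signs.

Next fix a chain and omit $\nu$. Let $B$ be the adjacency matrix of the chain and $S'$ its sign matrix. On the chain we have $z=\varepsilon^2\zeta+O(\varepsilon^3)$, where

$$\zeta=(-1)^{a_k}(I-\delta BS')^{-1}e_0.$$

In the Neumann series for $\zeta_j$, the lowest-order term in $\delta$ is

$$\delta^j(-1)^{a_k}s_0\cdots s_{j-1}=\delta^j(-1)^{y_{j,k}},$$

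by (4.1). We fix $\delta$ so small that, for all chain signs and all $j$,

$$\bigl|\delta^{-j}\zeta_j-(-1)^{y_{j,k}}\bigr|\le\frac1{2N}. \tag{4.5}$$

The chain then receives the required signs.

Finally, a sensor variable $t$ in layer $\varphi+1$ is coupled only to its chain and to gates of layer $\varphi+2$, with entries $O(\varepsilon^3)$. Therefore

$$z_t=\varepsilon^5\Bigl(1-|H|+\sum_{j\in H}(-1)^{\beta_j}\delta^{1-j}s_{j-1}\zeta_{j-1}\Bigr)+O(\varepsilon^6).$$

By (4.1) and (4.5), the number $\delta^{1-j}s_{j-1}\zeta_{j-1}$ differs from $(-1)^{y_{j,k}}$ by at most $1/(2N)$. The bracket is thus at least $1/2$ if $y_{j,k}=\beta_j$ for all $j\in H$, and at most $-1/2$ otherwise. So the sensor variables receive the signs $\sigma_{k+1}$.

There are finitely many sign vectors, so one small $\varepsilon$ serves for all of them.

*Step 4: The clock.* Let $(C_0,r_0)$ be the signed form of the problem with matrix $A_0$ and right-hand side $(1,-10,7)^{\mathrm T}$. Direct calculation gives the following values.

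| role | active set | $\bar z_0$ |
|---|---|---|
| phase 0 | $\{1,3\}$ | $(-3,-1,0)$ |
| phase 1 | $\emptyset$ | $(-123,80,186)$ |
| phase 2 | $\{2,3\}$ | $(1,-106,68)/11$ |
| rest | $\{3\}$ | $(-30,-106,186)/94$ |

Under small perturbations, phase 1 leads to phase 2, phase 2 leads to phase 0, and the rest state is fixed. Phase 0 leads to phase 1 if its zero entry is perturbed downwards, and to rest if it is perturbed upwards.

Let $S^\varphi$ and $x^\varphi$ be the sign matrix and the primal iterate in phase $\varphi$, and let $\xi^\varphi=S^\varphi\bar z_0$. Then

$$\xi^\varphi-\xi^0=-(A_0+I)(x^\varphi-x^0).$$

Put $\hat x=(0,\tfrac7{10},1)^{\mathrm T}$ and $\psi=\frac12(A_0+I)\hat x$. Since $S^0=\operatorname{diag}(1,-1,1)$ and $(A_0\hat x)_2=0$, we obtain

$$(I-S^0C_0)\psi=\tfrac12(I-S^0)A_0\hat x+\tfrac12(I+S^0)\hat x=e_3.$$

Equivalently, $e_3^{\mathrm T}(I-C_0S^0)^{-1}=\psi^{\mathrm T}$.

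The vectors $x^1-x^0=(-123,81,186)^{\mathrm T}$, $x^2-x^0=(\frac1{11},1,0)^{\mathrm T}$ and $\hat x$ are linearly independent. Hence so are $\xi^1-\xi^0$, $\xi^2-\xi^0$ and $\psi$. We can therefore choose $E$ and $r_1$ such that

$$r_1+E\xi^\varphi=\rho^\varphi\quad(\varphi=0,1,2),\qquad E\psi=e_h,$$

where $h$ is the stop variable of layer 0.

Apply Lemma 2.2. In phase $\varphi$, the vector $\bar z_1$ is the vector $z$ of Step 3. In phase 0, the third clock entry equals

$$\eta^2\psi^{\mathrm T}E^{\mathrm T}S_1\bar z_1+O(\eta^4)=\eta^2s_h(\bar z_1)_h+O(\eta^4).$$

By (4.4), it has the sign $s_h$ for small $\eta$.

We start the PDASA in phase 0 with an encoding of time 0. For small $\eta$, induction shows that the $k$-th active set is in phase $k\bmod3$ and encodes time $k$. This continues until $s_h=+1$ occurs in phase 0, and then the clock moves to rest. As $\|C_1\|$ and $\eta$ can be taken arbitrarily small, $A$ can be made arbitrarily close to $\operatorname{diag}(A_0,I_{n-3})$.

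*Step 5: Long-term behavior.* If the machine never stops, the clock never rests, and the PDASA enters a cycle. The $k$-th active set determines $q_k$, so the cycle length is an eventual period of $(q_k)$.

If the machine first reaches stop at time $k^*$, the clock keeps moving at least until that time. It then comes to rest and stays there. Eliminating the clock variables leaves $z_1=\tilde r+\tilde CS_1z_1$ with a fixed matrix $\tilde C=C_1+O(\eta^2)$. For small $\eta$ we have $\kappa:=\|\tilde C\|<1/3$.

Convergence now follows from the standard contraction argument [9]. Let $z^*$ be the solution of $z^*=\tilde r+\tilde C|z^*|$. Consecutive iterates $z,z^+$ satisfy $S_1z=|z|$ and

$$z^+-z^*=\tilde CS_1(z^+-z)+\tilde C(|z|-|z^*|).$$

The error thus contracts by the factor $2\kappa/(1-\kappa)<1$. Since only finitely many iterates are possible, they become constant. □

*Proof of Theorem 4.1.* Apply Proposition 4.4 to the machines of Proposition 4.3. For every $N\ge4$, this gives a cycle and a convergent run of length at least $2^{2N-7}$ in dimension $2N+n_1$, where $n_1$ is an absolute constant.

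To raise the dimension by one, append an inactive, uncoupled variable with diagonal entry $1$ and right-hand side $-1$. This proves the theorem with $\gamma=2^{-n_1-8}$ for all $n\ge n_1+8$. For $3\le n<n_1+8$ we have $\gamma2^n<1$, and Example 3.1, padded in the same way, suffices. □

**Remark 4.7.** In Theorem 4.1 (ii), slow convergence is not confined to exceptional initial sets. Every set in the first half of the run is at least $\gamma2^{n-1}$ steps from the fixed point. A uniformly random initial active set therefore produces a convergent run of at least this length with probability at least $\gamma/2$, independently of $n$.

## 5 Conclusion

For strictly convex quadratic programs with $n\ge3$ finite upper bounds, the longest cycle and the longest convergent run of the PDASA have length $\Theta(2^n)$. In the worst case, the method thus takes as many steps as an enumeration of all active sets, up to a constant factor. This remains true for arbitrarily small perturbations of a fixed $3\times3$ block plus an identity matrix. The smallest possible number of convergent initial sets is exactly two.

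The results have limitations. The constant $\gamma$ is extremely small, and we have not tried to improve it. The data involve many different scales, so the examples concern exact arithmetic and say little about typical floating-point behavior. Finally, the problems in Theorem 4.1 (ii) may have cycles that are reached from other initial sets. We do not know whether the order $2^n$ can be attained by problems for which the PDASA converges from every initial set.
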